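# A Short Proof of an Optimality Criterion for the Nonlinear Problem Associated with an Analytic Convex SIP Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a convex Semi-Infinite Programming (SIP) problem on a compact interval. Some feasible point is assumed to have finitely many active indices, each a zero of finite order, and the endpoints of the interval are not immobile. Kostyukova, Tchemisova and Yermalinskaya associated a finite nonlinear problem with such a problem. For an analytic constraint function they proved a first order optimality criterion for it that needs no constraint qualification. We give a short proof of this criterion in its full generality. Dividing the constraint function by its value at one suitable feasible point shows that the equality constraints of the nonlinear problem define exactly the affine hull of the SIP feasible set. On that hull, the criterion is the classical Kuhn–Tucker theorem.

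**Key words:** Semi-Infinite Programming (SIP), Nonlinear Programming (NLP), immobile point, affine hull, the Slater condition, optimality criterion

## 1 Introduction

In [7], Kostyukova, Tchemisova and Yermalinskaya introduced immobile points and immobility orders, and used them to reduce the optimality test for a convex SIP problem to the test for a finite problem $NLP(I_*)$. The equality constraints of that problem are typically nonlinear and degenerate. Nevertheless, the main theorem of [8] (Theorem 4.3 there) characterizes its optimal solutions by first order conditions, provided that the constraint function is analytic and Assumptions 2.1 and 2.2 below hold.

The proof in [8] has several stages. Convexity of the feasible set is obtained by induction over the iterations of an algorithm that computes the immobility orders (the DIO algorithm). A strictly feasible point is taken from [7]. The equality constraints are then replaced by linear ones, and a separate rank argument identifies the directions of the resulting affine set.

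The proof given here needs no algorithm, induction or rank argument, and uses no result of [7, 8]. Its key step is that one quotient of two functions of the index is bounded (Lemma 3.2). Besides elementary calculus, it uses only the existence of relative interior points of convex sets, the identity theorem in one variable, and the Kuhn–Tucker theorem under the Slater condition.

Several ingredients have precedents. Restoring the Slater condition on a smaller set is the idea of [1, 2]. The role of analytic and, more generally, faithfully convex constraints goes back to Rockafellar [11]. Bounding a function by a multiple of a fixed nonnegative function is a standard device in ordered spaces [9]. The Taylor expansion in the index and the continuation along lines both occur in [8]. What we add is the direct identification of the set of solutions of the equality constraints.

The immobile index approach was later developed for other index sets [4, 5] and for faithfully convex constraints [3], and was compared with facial reduction for copositive problems in [6]. We have seen [3–5] only in abstract. The only earlier proof of the present theorem known to us is that of [8].

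The paper is organized as follows. Section 2 introduces the two problems. Section 3 establishes the properties of $NLP(I_*)$. Section 4 contains the criterion and two examples, and section 5 gives conclusions.

## 2 The SIP problem and the associated nonlinear problem

### 2.1 Convex SIP problem: basic notions

Consider the problem

$$c(x)\to\min,\qquad \text{s.t. } f(x,t)\le 0,\quad t\in T=[t_*,t^*], \tag{2.1}$$

where $x\in\mathbb R^n$. The functions $c$ and $f$ are convex in $x$ and smooth enough for all derivatives used below to exist and be continuous. Let $X$ be the feasible set, which is convex, and write $f^{(s)}=\partial^s f/\partial t^s$. A prime denotes transposition; $\operatorname{aff}$ and $\operatorname{ri}$ denote the affine hull and the relative interior.

We adopt the two assumptions of [8] throughout.

**Assumption 2.1** *There is $\bar x\in X$ such that $f(\bar x,\cdot)$ has finitely many zeros in $T$, each of finite order.*

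**Definition 2.1** *For $t\in T$, let $m(t)$ be the least $s\ge0$ such that $f^{(s)}(x,t)\ne0$ for some $x\in X$. The number $q(t)=m(t)-1$ is the immobility order of $t$. The point $t$ is immobile if $m(t)>0$.*

By Assumption 2.1, every $m(t)$ is finite, and the immobile points form a finite set $T^*=\{t_1,\dots,t_p\}$.

**Assumption 2.2** *The endpoints of $T$ are not immobile.*

### 2.2 The problem $NLP(I_*)$

Choose finitely many further points $t_j\in T\setminus T^*$, $j\in I_*$, with $I_*$ disjoint from $\{1,\dots,p\}$. In [8] these points are active at a given point of $X$; we do not need this restriction. Put $J=\{1,\dots,p\}\cup I_*$, $m_j=m(t_j)$, and

$$h(x)=\big(f^{(s)}(x,t_j),\ 0\le s<m_j,\ j=1,\dots,p\big),\qquad g_j(x)=f^{(m_j)}(x,t_j),\quad j\in J.$$

In particular, $g_j=f(\cdot,t_j)$ for $j\in I_*$. The problem under study is

$$NLP(I_*):\qquad c(x)\to\min,\qquad \text{s.t. } h(x)=0,\quad g_j(x)\le0,\ j\in J. \tag{2.2}$$

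Denote its feasible set by $Y$, and let $H=\{x\in\mathbb R^n: h(x)=0\}$. Definition 2.1 gives $X\subset H$.

Let $j\le p$. For some $x\in X$, the nonpositive function $f(x,\cdot)$ has a zero of order exactly $m_j$ at the interior point $t_j$. Hence $m_j$ is even, and Taylor's formula gives

$$g_j(x)=m_j!\,\lim_{t\to t_j}\frac{f(x,t)}{|t-t_j|^{m_j}},\qquad x\in H,\quad j=1,\dots,p. \tag{2.3}$$

Thus $g_j\le0$ on $X$ for all $j\in J$, and

$$X\subset Y\subset H. \tag{2.4}$$

The criterion involves two more objects. The first is a vector $\tilde x$ such that

$$\tilde x\in X,\qquad f(\tilde x,t)<0,\ \ t\in T\setminus T^*,\qquad g_j(\tilde x)<0,\ \ j=1,\dots,p. \tag{2.5}$$

The second, used when $f$ is analytic, is a matrix $\Psi=(\psi_1,\dots,\psi_r)$ with $r=\dim\operatorname{aff}Y$ such that

$$\operatorname{rank}\Psi=r,\qquad M^k(\tilde x,\psi_i)=0,\quad k=1,2,\dots,\quad i=1,\dots,r, \tag{2.6}$$

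where

$$M^k(x,\psi)=\frac{d^k}{d\tau^k}\,h(x+\tau\psi)\Big|_{\tau=0}.$$

These are conditions (3.22) and (3.47) of [8]. We prove below that both can be satisfied.

## 3 Properties of the problem $NLP(I_*)$

### 3.1 Comparison with one feasible point

**Lemma 3.1** *Every $\tilde x$ in the nonempty set $\operatorname{ri}X$ satisfies (2.5).*

**Proof.** The relative interior of a nonempty convex set is nonempty [10, Theorem 6.2]. Given $x\in X$, we can write $\tilde x=\lambda x+(1-\lambda)z$ with $z\in X$ and $0<\lambda<1$. By convexity,

$$f(\tilde x,t)\le\lambda f(x,t),\qquad t\in T.$$

For $t\notin T^*$, choose $x\in X$ with $f(x,t)<0$; then $f(\tilde x,t)<0$. For $j\le p$, choose $x\in X$ with $g_j(x)<0$; then (2.3) yields $g_j(\tilde x)\le\lambda g_j(x)<0$. ■

From now on, $\tilde x$ is an arbitrary vector satisfying (2.5).

**Lemma 3.2** *For every $x\in H$ there is $\lambda\in(0,1)$ such that $\tilde x+\lambda(x-\tilde x)\in X$. In particular, $H\subset\operatorname{aff}X$.*

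**Proof.** The quotient $f(x,t)/(-f(\tilde x,t))$ is continuous on $T\setminus T^*$. By (2.3), it has the finite limit $g_j(x)/(-g_j(\tilde x))$ at each $t_j\in T^*$. So it extends continuously to the compact set $T$ and is bounded above by some $C>0$. This means that

$$f(x,t)+Cf(\tilde x,t)\le0,\qquad t\in T,$$

both terms being zero on $T^*$. For $\lambda=1/(1+C)$, convexity gives

$$f(\tilde x+\lambda(x-\tilde x),t)\le\lambda\big(f(x,t)+Cf(\tilde x,t)\big)\le0,\qquad t\in T.$$

Thus $x$ lies on a line through two points of $X$, or equals $\tilde x$. ■

### 3.2 Convexity of the problem

Analyticity is not assumed in this subsection. Only part (a) of the next theorem is needed for the criterion. Part (b) is included because it recovers the convexity theorem [8, Theorem 3.2].

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. Then*

*(a) each $g_j$, $j\in J$, is convex on every convex subset of $H$;*

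*(b) the set $H$ is convex, and hence so is $Y$.*

**Proof.** (a) For $j\in I_*$, the function $g_j=f(\cdot,t_j)$ is convex by hypothesis. For $j\le p$, formula (2.3) expresses $g_j$ on $H$ as a pointwise limit of convex functions.

(b) Let $x,y\in H$ and $z=\theta x+(1-\theta)y$ with $0\le\theta\le1$. Since $X$ is convex, the number $\lambda$ in Lemma 3.2 may be decreased, so one $\lambda$ serves for both $x$ and $y$. Then $u=\tilde x+\lambda(z-\tilde x)\in X$, and convexity of $f$ gives

$$\frac{f(u,t)-(1-\lambda)f(\tilde x,t)}{\lambda}\ \le\ f(z,t)\ \le\ \theta f(x,t)+(1-\theta)f(y,t).$$

As $u,\tilde x,x,y\in H$, both outer expressions are $O(|t-t_j|^{m_j})$ as $t\to t_j$, for each $j\le p$. The same is then true of $f(z,t)$, which means that $h(z)=0$. ■

### 3.3 The case of an analytic constraint function

**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold, and let $f$ be real analytic. Then $H=\operatorname{aff}X$. Moreover, $\Psi$ satisfies (2.6) if and only if its columns form a basis of the linear space $H-\tilde x$.*

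**Proof.** The restriction of $h$ to any line is analytic. Take $\hat x\in\operatorname{ri}X$ and $y\in\operatorname{aff}X$. For small $|\tau|$, the point $\hat x+\tau(y-\hat x)$ lies in $X$, so $h$ vanishes there. By the identity theorem, $h$ vanishes at this point for every $\tau$, and $\tau=1$ gives $y\in H$. Together with Lemma 3.2, this proves $H=\operatorname{aff}X$.

Now (2.4) gives $\dim H=r$. By analyticity and $h(\tilde x)=0$, all the $M^k(\tilde x,\psi)$ vanish if and only if the line $\tilde x+\mathbb R\psi$ lies in $H$. Since $H$ is affine, this is equivalent to $\psi\in H-\tilde x$. So (2.6) asks precisely for $r$ independent vectors of this $r$-dimensional space. ■

## 4 Optimality conditions for the problem $NLP(I_*)$

### 4.1 The criterion

We use the Kuhn–Tucker theorem in the following form [10, Theorems 28.2 and 28.3]. Let $\varphi$ and finitely many $\gamma_j$ be differentiable convex functions on $\mathbb R^r$, and let all the $\gamma_j$ be negative at one common point. A feasible point $\alpha^0$ minimizes $\varphi$ subject to $\gamma_j\le0$ if and only if there are $\mu_j\ge0$ with

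$$\mu_j\gamma_j(\alpha^0)=0\ \text{ for all } j,\qquad \nabla\varphi(\alpha^0)+\sum_j\mu_j\nabla\gamma_j(\alpha^0)=0.$$

**Theorem 4.1** ([8, Theorem 4.3]) *Let Assumptions 2.1 and 2.2 hold, and let $f$ be real analytic. Then there exist $\tilde x$ and $\Psi$ satisfying (2.5) and (2.6). For any such pair, a point $x^0\in Y$ is optimal in $NLP(I_*)$ if and only if there are numbers $\mu_j\ge0$, $j\in J$, such that*

$$\mu_jg_j(x^0)=0,\ \ j\in J,\qquad \Psi'\Big(\nabla c(x^0)+\sum_{j\in J}\mu_j\nabla g_j(x^0)\Big)=0. \tag{4.1}$$

**Proof.** Existence follows from Lemma 3.1 and Theorem 3.2. If $r=0$, then $Y$ is a single point and (4.1) holds with $\mu=0$.

Let $r\ge1$. By Theorem 3.2, the map $\alpha\mapsto\tilde x+\Psi\alpha$ is a bijection of $\mathbb R^r$ onto $H$. It transforms (2.2) into

$$c(\tilde x+\Psi\alpha)\to\min,\qquad\text{s.t. } g_j(\tilde x+\Psi\alpha)\le0,\quad j\in J.$$

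By Theorem 3.1(a), this problem is convex. By (2.5), all its constraints are strict at $\alpha=0$. By the chain rule, its Kuhn–Tucker conditions at the point corresponding to $x^0$ are (4.1). ■

**Remark 4.1** Assumption 2.2 served only to derive (2.3). If $t_*<t^*$, it can be dropped by multiplying $g_j$ by $(-1)^{m_j}$ when $t_j=t^*$. Formula (2.3) then holds with one-sided limits at the endpoints, and the subsequent proofs are unchanged.

### 4.2 Examples

In both examples $T=[-1,1]$ and $I_*=\emptyset$. The only immobile point is $t_1=0$, with $m_1=2$.

**Example 4.1** Let $c(x)=x_1-x_2$ and $f(x,t)=(1-t^2)x_1^2+t^2(x_2-1)$. Then

$$X=\{x: x_1=0,\ x_2\le1\},\qquad h(x)=(x_1^2,0),\qquad g_1(x)=2(x_2-1-x_1^2).$$

The function $g_1$ is convex on $H=\{x:x_1=0\}$, but not on $\mathbb R^2$. At $x^0=(0,1)'$, the ordinary Kuhn–Tucker conditions for (2.2) fail in the first coordinate. With $\tilde x=0$ and $\Psi=(0,1)'$, conditions (4.1) hold for $\mu_1=1/2$, so $x^0$ is optimal.

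**Example 4.2** Analyticity cannot be replaced by infinite differentiability in Theorem 4.1. Let $\rho$ be the $C^\infty$ convex function on $\mathbb R$ that vanishes for $x\le0$ and has $d^2\rho/dx^2=e^{-1/x}$ for $x>0$. Put $c(x)=-x$ and $f(x,t)=\rho(x)-t^2$.

Then $X=Y=H=(-\infty,0]$ and $g_1\equiv-2$. The pair $\tilde x=-1$, $\Psi=1$ satisfies (2.5) and (2.6). The point $x^0=0$ is optimal, while the last equation in (4.1) reads $-1=0$.

## 5 Conclusion

Under Assumptions 2.1 and 2.2, the equality constraints of $NLP(I_*)$ define a convex set lying between $X$ and $\operatorname{aff}X$, and the inequality constraints are convex on that set. When $f$ is analytic, the set equals $\operatorname{aff}X$. The matrix $\Psi$ in the criterion of [8] is therefore any basis matrix of the space parallel to $\operatorname{aff}X$, and the criterion is the Kuhn–Tucker theorem in the corresponding coordinates. The argument does not compute the immobility orders; the algorithm of [7] remains the tool for that task.
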